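# On the Speed Limit of Quantum Dynamics for Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how quickly any quantum dynamics can minimize a convex function $f$. For a Hamiltonian $H_0(t)+b(t)f(x)$ with an arbitrary driver $H_0$, the natural cost is the action $\int|b(t)|\,dt$. We prove that minimizing a Lipschitz convex function on $\mathbb R^d$ to error $\epsilon$ requires action

$$\widetilde\Omega\big(\min\{d/\epsilon^{5/3},\ d^{5/4}/\epsilon\}\big).$$

The bound is unconditional. It also holds for the number of quantum queries to a stochastic evaluation oracle. For that oracle we show that a randomly kicked form of Quantum Hamiltonian Descent uses $\widetilde O(d/\epsilon^2)$ queries, improving on the previous $\widetilde O(d^3/\epsilon^5)$.

We then show that the exponent $5/3$ is exact for objectives that depend on an unknown low-dimensional projection and on the norm. A new two-level dynamics minimizes every such function with $\widetilde O(d/\epsilon^{5/3})$ queries in high dimension. Together with recent classical algorithms, our lower bound limits the worst-case quantum speedup for zeroth-order stochastic convex optimization to degree $2.15$.

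## 1 Introduction

A dynamical algorithm minimizes a function by using it as a potential energy. Quantum Hamiltonian Descent (QHD) [2] is the quantization of the accelerated flows of Wibisono, Wilson and Jordan [3]. Such flows converge arbitrarily fast after a change of clock, so a meaningful speed limit must count how strongly the objective is applied. We study this limit for the following problem.

**Problem 1 (Unconstrained convex optimization).** Let $f:\mathbb R^d\to\mathbb R$ be convex and $1$-Lipschitz, with a minimizer $x_\star$ in the unit ball. Find, with probability at least $2/3$, a point $x$ with $f(x)-f(x_\star)\le\epsilon$.

A Lipschitz constant $G$ and a radius $R$ are handled by replacing $\epsilon$ with $\epsilon/GR$. Let $Q(d,\epsilon)$ be the quantum query complexity of Problem 1 when a query returns an unbiased estimate of $f(x)$ with variance at most one. Let $Q_{\rm cl}(d,\epsilon)$ be its classical counterpart.

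Chakrabarti et al. [1] gave the first complexity analysis of QHD for this problem. They found a schedule of action $O(d/\epsilon^2)$. Under an assumption on the wavefunction near the boundary of the simulation box, they deduced $Q=\widetilde O(d^3/\epsilon^5)$. In the dimension, this was a super-quadratic improvement over the classical algorithm used for comparison. They also stated a lower bound of order $d/\epsilon^2$. It concerns QHD alone, and it assumes both that QHD cannot be fast-forwarded and that its Lyapunov estimate is sharp.

This leaves three questions. Is there a speed limit for all quantum dynamics? Can another dynamics beat $d/\epsilon^2$? How large can the speedup over the best classical algorithm be? The next section gives our answers.

## 2 Results

### 2.1 A speed limit for all dynamics

Call $f$ **$k$-symmetric** if $f(x)=\phi(Px,|x-Px|)$, where $P$ is the orthogonal projection onto an unknown subspace of dimension at most $k$. An example is a convex loss of $k$ unknown linear measurements plus a penalty on $|x|$. Action is defined formally in Definition 3.2.

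**Theorem 2.1.** There is a constant $c>0$ with the following property. For $d\ge1/c$ and $\epsilon\le c$, every dynamics that solves Problem 1 has action at least

$$\frac{c\,d}{\epsilon\log d}\,\min\Big\{\epsilon^{-2/3},\ \frac{d^{1/4}}{\log^2d}\Big\}.$$

The same bound holds for $Q(d,\epsilon)$. Both statements hold already for $k$-symmetric functions with $k\le\epsilon^{-4/3}$.

Linear objectives on the ball can be minimized with $\widetilde O(d/\epsilon)$ queries (Lemma 3.3). Convex objectives are therefore polynomially harder, and at high precision their cost is superlinear in $d$.

The exponent has the following informal explanation. We hide a chain of $k$ directions, which must be discovered in order, inside a tube of width $\epsilon$. Probing from inside the tube passes one link with action $d/(\epsilon^3k^2)$. Convexity forces the wall of the tube to reveal information too, and exploiting the wall passes one link with action $d\epsilon k$. These costs agree at $k=\epsilon^{-4/3}$, and the total is then $d/\epsilon^{5/3}$.

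### 2.2 Algorithms

**Theorem 2.2.** $Q(d,\epsilon)=\widetilde O(d/\epsilon^2)$.

The algorithm is QHD with the potential applied in $O(\epsilon^{-2})$ kicks at random times. It needs no assumption on the wavefunction. By Theorem 2.1, its dependence on $d$ is optimal up to logarithms.

**Theorem 2.3.** There is a constant $C$ such that, for $d\ge(k/\epsilon)^C$, Problem 1 for $k$-symmetric functions can be solved with $\widetilde O(d/\epsilon^{5/3})$ stochastic queries. If also $k\ge\epsilon^{-4/3}$ and $\epsilon\le c$, the quantum query complexity of this class is

$$\widetilde\Theta(d/\epsilon^{5/3}).$$

This algorithm evaluates $f$ at two heights above its minimum. The lower height supplies the force. The upper height, where the geometry is cheaper to observe, supplies the inertia.

For general convex functions in high dimension, a factor $\epsilon^{-1/3}$ remains between Theorems 2.1 and 2.2, and we do not close it. We also do not prove an upper bound matching $d^{5/4}/\epsilon$.

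### 2.3 Prospects for quantum speedup

| | Reference | Queries, up to logarithms |
|---|---|---|
| Classical upper bound | [6] | $\min\{d^2/\epsilon^4,\ d^{2+1/\sqrt2}/\epsilon^2\}$ |
| Classical lower bound | [5] | $\min\{d^2/\epsilon^4,\ d^{5/2}/\epsilon^2\}$ |
| Quantum simulated annealing | [4] | $d^5/\epsilon$ |
| QHD with mean estimation | [1] | $d^3/\epsilon^5$ |
| Kicked QHD | Theorem 2.2 | $d/\epsilon^2$ |
| Two-level dynamics, symmetric $f$ | Theorem 2.3 | $d/\epsilon^{5/3}$ |
| Quantum lower bound | Theorem 2.1 | $\min\{d/\epsilon^{5/3},\ d^{5/4}/\epsilon\}$ |

*Table 1: Zeroth-order stochastic convex optimization.*

For $d\ge\epsilon^{-4}$, the cost in Theorem 2.2 is the square root of the classical lower bound. The speedup cannot be much larger than quadratic in any regime.

**Corollary 2.4.** In the range of Theorem 2.1, $Q_{\rm cl}=\widetilde O(Q^{2.15})$.

*Proof.* By [6, Theorem 1], the first row of Table 1 suffices to minimize a convex function on a convex body from unbiased values with bounded second moment. Apply this on the unit ball after subtracting an estimate of $f(0)$. Writing $d=\epsilon^{-a}$, the ratio of exponents is

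$$\frac{\min\{2a+4,\ (2+1/\sqrt2)a+2\}}{\min\{a+5/3,\ 5a/4+1\}}.$$

It is largest at $a=2\sqrt2$, where it is below $2.149$. ∎

### 2.4 Related work

**Lower bounds.** The chain is due to Nemirovski [7], and shielding it by a wall is due to Bubeck et al. [8]. Garg et al. [9] used such functions and the hybrid method [23] to prove an $\Omega(\epsilon^{-2})$ quantum bound for exact oracles. In those arguments one query may reveal a whole direction. Here we must show that each direction leaks slowly, over more than $d$ queries. The graded walls, their dyadic constraints and the leakage estimates of Section 4 serve this purpose.

With exact oracles, $\widetilde O(d)$ quantum queries suffice [12, 13], and near-linear lower bounds were recently proved [10, 11]. The classical bound of Rajaraman and Han [5] also hides a tube, but around a subspace of dimension proportional to $d$.

**Algorithms.** The schedule and Lyapunov function in Section 5 come from [1, 2]. Random update times were used for classical acceleration in [20]. Augustino et al. [14] obtain $\widetilde O(\epsilon^{-2})$ high-precision queries by a subgradient method. Section 6 draws on the idea of building kinetic energy from the objective [3, 21]. A coarse level of the objective also serves as a penalty in the classical algorithm of [6]. Our oracle conversions combine ideas from [15–18].

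## 3 Background

### 3.1 Preliminaries and notation

We write $|\cdot|$ for the Euclidean norm and $c,C$ for positive absolute constants. Tildes hide powers of $\log(d/\epsilon)$. Throughout, $\xi\sim N(0,I/d)$ and

$$f_s(x)=\mathbb E f(x+s\xi).$$

Operations that do not depend on $f$ are free. We allow continuous registers. Rounding query points to a fine grid changes all phases by an arbitrarily small amount, so we also assume a countable set of query points when convenient.

For a matrix $M$, the factorization norm is

$$\gamma_2(M)=\inf\Big\{\sup_x|A_x|\,\sup_\alpha|B_\alpha|:\ M(x,\alpha)=\langle A_x,B_\alpha\rangle\Big\}.$$

It is submultiplicative under entrywise products. It does not increase when rows or columns are multiplied by scalars of modulus at most one.

### 3.2 Oracles and action

**Definition 3.1.** A *stochastic oracle* for $f$ is a unitary $O_f$, controlled on $x$, with $O_f|x\rangle|0\rangle=|x\rangle|\phi_x\rangle$. A known observable $Y$ has mean $f(x)$ and variance at most one in the state $\phi_x$. Inverse and controlled calls are allowed.

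**Definition 3.2.** A *dynamics of action $A$* is a product

$$U_n\,e^{-ib_n\kappa f(x)}\,U_{n-1}\cdots U_1\,e^{-ib_1\kappa f(x)}\,U_0,\qquad b_j\ge0,\quad\sum_jb_j\le A,\tag{1}$$

applied to a fixed state and followed by a measurement of $x$. The unitaries $U_j$ do not depend on $f$, and $\kappa\in[-1,1]$ is the content of a control register.

The number of factors is unrestricted. Lower bounds for (1) therefore pass to Trotter limits $H_0(t)+b(t)f(x)$ with $\int|b|\le A$, for any ancillas and any initial state independent of $f$.

The next three lemmas are proved in Appendix A.

**Lemma 3.1.** Every $f$ has a stochastic oracle whose calls are products of the form (1) with action $2$.

A *signed average* is a function $\bar f(y)=\int f\,d\mu_y$ of a register $y$. Here $\mu_y$ is a known signed measure of total variation at most one, supported in a fixed ball of radius $O(1)$.

**Lemma 3.2.** A circuit with $n$ gates $e^{it_j\bar f_j}$ can be simulated with $\widetilde O(n+\sum_j|t_j|)$ calls to any stochastic oracle. Its output distribution changes by at most $0.03$ in total variation.

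**Lemma 3.3.** Let $|x_i|=O(1)$ and $s\le s_i=O(1)$. Let $w_i$ be real weights and $\nu>0$, with all parameters polynomially bounded in $d$. One gate $e^{it\bar f}$ with $t=\widetilde O\big(d\sum_i|w_i|/(s\nu)\big)$ produces a sample of

$$\sum_iw_i\nabla f_{s_i}(x_i)+\nu\xi,$$

up to any inverse polynomial error in total variation.

## 4 Lower Bounds for Arbitrary Dynamics

### 4.1 The hard functions

Let $d$ be large and $L=\lceil\log_2d\rceil$. Fix a power of two $h$ with $Ld^{-1/8}\le h\le1/2$, and set

$$r=h^3,\qquad k=h^{-4},\qquad\eta=h^7/L^2.$$

Let $V=(v_1,\dots,v_k)$ be a uniformly random orthonormal frame in $\mathbb R^d$. A *block* is a dyadic interval $B\subseteq\{1,\dots,k\}$. Put $w_B=\mathbf 1_B/\sqrt{|B|}\in\mathbb R^k$.

For each *level* $\ell\in\{r,2r,4r,\dots,h\}$ let

$$\tau_\ell=h^2\max\{\ell,h^2\},\qquad m_\ell=\max\{1,h^4/\ell^2\},$$

and define the wall

$$W_\ell(x)=\max\big\{\langle y,x\rangle:\ |y|\le1,\ \ |\langle y,Vw_B\rangle|\le\tau_\ell\text{ for all blocks with }|B|\le m_\ell\big\}.$$

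The hard function is built from the following convex pieces:

- the smoothed walls $P_\ell(x)=\big(1+\tfrac1L\log_2\tfrac\ell r\big)\,\mathbb EW_\ell(x+\ell\xi)-4\ell$;
- the links $N_i(x)=4r-4h\langle v_i,x\rangle-ir/k$, for $1\le i\le k$;
- the cap $3|x|-3$.

Let $F=\eta\log\sum_pe^{p/\eta}$, where $p$ ranges over the pieces. Then $F$ is convex, $3$-Lipschitz and $k$-symmetric.

At $x^\circ=k^{-1/2}\sum_iv_i$ we have $W_\ell(x^\circ)\le\tau_\ell\sqrt{k/m_\ell}=\ell$. Every piece is therefore nonpositive at $x^\circ$, and $\min F\le\eta L\le r$. Comparing $F$ with the cap and with $N_k$ gives

$$F(x)\le\min F+r/2\quad\Longrightarrow\quad|x|\le2\ \text{ and }\ \langle v_k,x\rangle>h^2/4.\tag{2}$$

**Proposition 4.1.** For a small constant $c_0$, a dynamics of action $c_0d/(Lh^5)$ finds an $(r/2)$-optimal point of $F$ with probability $o(1)$ as $d\to\infty$.

### 4.2 One hidden direction

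Let $E$ be a subspace of dimension $n\ge d/2$, and put $\omega=1/(9L\sqrt d)$. Consider a family of functions $G_v$ indexed by unit vectors $v\in E$. Define its *sensitivity* as

$$\sup_v\ \gamma_2\big((x,v')\mapsto G_{v'}(x)-G_v(x)\big),$$

where $v'$ ranges over the unit vectors of $E$ within angle $\omega$ of $v$.

**Lemma 4.2.** Let $v$ be uniform on the sphere of $E$. Run (1) with a function $G_{j,v}$ of sensitivity $s_j$ in the $j$th factor, and put $\Sigma=\sum_jb_js_j$. Let $x$ be the measured point. For any fixed map $u$ into the unit ball of $E$,

$$\Pr\big[|\langle v,u(x)\rangle|>t\big]\le4e^{2\Sigma-\omega dt/16}+e^{-cd}.$$

*Proof.* Let $\psi_v$ be the final state and $\Pi_x$ the projector onto outcome $x$. We first show that, for any choice of $v'(x)$ within angle $\omega$ of $v$,

$$\sum_x\|\Pi_x\psi_{v'(x)}\|^2\le e^{2\Sigma}.\tag{3}$$

By the exponential series, the matrix $e^{-ib_j\kappa G_{j,v'}(y)}$, with rows $(y,\kappa)$ and columns $v'$, has $\gamma_2$ norm at most $e^{b_js_j}$. Factor it as $\langle B^j_{v'},A^j_{y,\kappa}\rangle$. Replace the $j$th oracle factor by the map that appends $A^j_{y,\kappa}$ in a new register. At the end, apply

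$$\sum_x\Pi_x\otimes\bigotimes_j\langle B^j_{v'(x)}|.$$

The result is $\sum_x\Pi_x\psi_{v'(x)}$. The norms of these maps multiply to at most $e^\Sigma$, which proves (3).

Write $v=\hat g=g/|g|$ with $g$ standard Gaussian in $E$, and let $\lambda=\omega\sqrt n/4\le1/4$. Shifting the Gaussian separately for each outcome gives

$$\mathbb E\big[e^{\lambda\langle g,u(x)\rangle}\mathbf 1_{|g|\ge\sqrt n/2}\big]\le e^{\lambda^2/2}\,\mathbb E_g\sum_x\mathbf 1_{|g+\lambda u(x)|\ge\sqrt n/2}\,\big\|\Pi_x\psi_{\widehat{g+\lambda u(x)}}\big\|^2.$$

When the indicator is one, the shift turns $g$ by at most $\arcsin(\omega/2)\le\omega$. By (3), the right side is at most $2e^{2\Sigma}$.

If $|g|\ge\sqrt n/2$ and $\langle v,u\rangle>t$, then $\lambda\langle g,u\rangle>\omega dt/16$. Apply Markov's inequality to $u$ and to $-u$, and use $\Pr[|g|<\sqrt n/2]\le e^{-cd}$. ∎

Gaussian smoothing converts a Lipschitz bound into a sensitivity bound.

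**Lemma 4.3.** Let $H_v(z)=\chi(\langle v,z\rangle,P_{E^\perp}z,|z|)$, where $\chi$ has at most linear growth and is $\beta$-Lipschitz in its first argument. On the points with $|P_Ex|\le6L\ell$, the family $\mathbb EH_v(x+\ell\xi)$ has sensitivity at most $28L\ell\beta\omega$.

*Proof.* Let $R_t$ rotate $v$ by angle $t$ toward a unit vector $u\in E\cap v^\perp$. Put $\sigma=\ell/\sqrt d$ and $\Gamma(z)=\partial_1\chi\cdot P_Ez$. Since $H_{R_tv}(z)=H_v(R_{-t}z)$ and the Gaussian is rotation invariant,

$$\frac{d}{dt}\,\mathbb EH_{R_tv}(x+\ell\xi)=\big\langle u,\ \mathbb E\,\Gamma(R_{-t}x+\ell\xi)\big\rangle.\tag{4}$$

The Hermite expansion of $\Gamma$ around $x$ gives

$$\mathbb E\,\Gamma(x+\Delta+\ell\xi)=\sum_{j\ge0}\frac{\Gamma_j(x)[\Delta^{\otimes j}]}{\sigma^j\sqrt{j!}},\qquad\sum_j\|\Gamma_j(x)\|_{\rm HS}^2=\mathbb E|\Gamma(x+\ell\xi)|^2\le(7L\ell\beta)^2.$$

Take $\Delta=(R_{-t}-I)P_Ex$. The numerator of the $j$th term of (4) is then an inner product of two tensors. One is $\Gamma_j(x)\otimes(P_Ex)^{\otimes j}$, which depends only on the row. The other is $u\otimes(R_{-t}-I)^{\otimes j}$, which depends only on the column.

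For $t\le\omega$ we have $\|R_{-t}-I\|_{\rm HS}\,|P_Ex|\le\sqrt2\,\omega\cdot6L\ell\le\sigma$. So (4) has $\gamma_2$ norm at most $7L\ell\beta\sum_j(j!)^{-1/2}\le28L\ell\beta$. Integrate over $t$. ∎

### 4.3 Idealized oracles

Fix $J\in\{1,\dots,k\}$. We think of $v_1,\dots,v_{J-1}$ as already known. Let $\rho_J(x)$ be the distance from $x$ to their span. Call $x$ **$J$-typical** if

$$|\langle v_J,x\rangle|\le\frac{h^3}{200}\rho_J(x),\qquad|\langle Vw_B,x\rangle|\le\frac{h^4}{200}\rho_J(x)\quad\text{for all blocks }B\subseteq(J,k].$$

We construct a function $F_J$ that is close to $F$ at typical points and has small sensitivity at all points.

Partition $(J,k]$ into maximal blocks and take the Haar basis of each. Together with $e_J$, these vectors form an orthonormal basis $\mathcal B_J$ of $\mathbb R^{\{J,\dots,k\}}$. Each Haar vector has the form $w_B$ or $(w_{B'}-w_{B''})/\sqrt2$. For a block $B\subseteq(J,k]$, summing a geometric series over its ancestors gives

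$$\sum_{e\in\mathcal B_J}|\langle w_B,e\rangle|\le4.\tag{5}$$

Write $W_\ell(z)=\Phi_\ell(V^Tz,|z|)$. Given $a=V^Tz$, form $\tilde a$ by keeping the coordinates before $J$ and clipping the coefficients in $\mathcal B_J$. The coefficient of $e_J$ is clipped at $\pm h^3\rho_J(z)/8$, and the others at $\pm h^4\rho_J(z)/8$. Put

$$\widetilde W_\ell(z)=\Phi_\ell(\tilde a,|z|).$$

For $|x|>5$, let $F_J(x)$ be the cap. For $|x|\le5$, define $F_J(x)$ like $F(x)$, with three changes:

1. Replace every $W_\ell$ by $\widetilde W_\ell$.
2. Omit each wall with $\ell<h$ and $\rho_J(x)>6L\ell$.
3. Omit all links with $i>J$. Omit link $J$ as well if $\rho_J(x)>12r$.

**Lemma 4.4.** We have $|F-F_J|\le C$ everywhere, and $|F-F_J|\le e^{-cL^2}$ at $J$-typical points.

*Proof.* For $|x|>5$, the cap exceeds every other piece by at least $1$, so both claims hold. For $|x|\le5$, both functions are bounded.

Now let $x$ be typical, with $|x|\le5$ and $\rho=\rho_J(x)$. Its distance from the span of $V$ is at least $0.9\rho$. Hence $\mathbb EW_\ell(x+\ell\xi)\ge W_\ell(x)\ge0.9\rho$. Each omitted piece is exceeded by another piece by at least $h^7/2$:

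- The quantity $\mathbb EW_\ell(x+\ell\xi)$ is nondecreasing in $\ell$, because the constraints weaken and the smoothing grows. So $P_{2\ell}-P_\ell\ge0.9\rho/L-4\ell\ge\ell$ when $\rho>6L\ell$.
- If $\rho>12r$ and $i\ge J$, then $P_r-N_i\ge0.8\rho-8r\ge r$.
- If $\rho\le12r$ and $i>J$, then $N_J-N_i\ge h^7-8h\cdot12r\,h^3/200\ge h^7/2$.

Each omitted piece thus has relative weight at most $e^{-L^2/2}$ in the sum defining $F$.

It remains to compare the walls. Let $z=x+\ell\xi$. Except with probability $e^{-cL^2}$, we have $\rho_J(z)\ge(\rho+\ell)/4$, and $|\langle Ve,\xi\rangle|\le L/\sqrt d\le h^4/L^3$ for all $e\in\mathcal B_J$. On this event no coefficient is clipped, so $\widetilde W_\ell(z)=W_\ell(z)$. Off this event the difference is at most $|z|$. ∎

Let $w$ be $e_J$, or $w_B$ for a block $B\subseteq(J,k]$. Condition on the restriction of $V$ to $w^\perp$. Then $v=Vw$ is uniform on the sphere of $E=(V(w^\perp))^\perp$, which has dimension $d-k+1$. The function $\rho_J$ does not depend on $v$, and $|P_Ex|\le\rho_J(x)$.

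**Lemma 4.5.** As a function of $v$, the sensitivity of $F_J$ is at most

$$CLh^4\omega\quad\text{if }w=e_J,\qquad\qquad CLh^4\omega\sum_{\ell:\ m_\ell>\min B-J}\ell\quad\text{if }w=w_B.$$

*Proof.* **Slopes of the clipped walls.** Let $\mathcal C_\ell\subset\mathbb R^k$ be the polytope defined by $|\langle b,w_B\rangle|\le\tau_\ell$ for $|B|\le m_\ell$. Its points have norm at most $h$. With $\rho_0=\sqrt{|z|^2-|a|^2}$,

$$\Phi_\ell(a,|z|)=\max_{b\in\mathcal C_\ell}\ \langle b,a\rangle+\rho_0\sqrt{1-|b|^2}.$$

For $\rho_0>0$ the maximizer $b$ is unique. By the optimality conditions, it is the Euclidean projection of $a/\nu$ onto $\mathcal C_\ell$, where $\nu=\rho_0/\sqrt{1-|b|^2}\ge\rho_0$. Differentiating at fixed $|z|$ gives

$$\nabla_a\Phi_\ell=b-a/\nu.$$

Evaluate this at a clipped point $\tilde a$, where $\rho_0\ge0.9\rho_J(z)$. The polytope is a product over the blocks of length $m_\ell$. Let $T$ be the one containing $J$. By (5), $\tilde a/\nu$ is feasible on every factor to the right of $T$, so the gradient vanishes on those factors. For $e\in\mathcal B_J$ supported in $T$, the constraints give $|\langle e,b\rangle|\le\sqrt2\tau_\ell$, and the clipping bounds $|\langle e,\tilde a\rangle|/\nu$.

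Each maximal block of $(J,k]$ lies either inside $T$ or to its right. Using (5) again, the Lipschitz constant of $\widetilde W_\ell$ in $\langle v,z\rangle$ is bounded as follows.

- For $w=e_J$, it is at most $2h^3$. It is zero for $\ell=h$, since then $m_\ell=1$, $\tau_\ell=h^3$, and coordinate $J$ is feasible too.
- For $w=w_B$, it is zero unless $B\subset T$. In that case $m_\ell>\min B-J\ge1$, so $\tau_\ell=h^4$, and the constant is at most $8h^4$.

**Sensitivity of the pieces.** The set of omitted pieces does not depend on $v$. A wall with $\ell<h$ is present only where $|P_Ex|\le6L\ell$, so Lemma 4.3 applies to it. Link $J$ depends on $v$ only if $w=e_J$, and where present it has sensitivity at most $4h\cdot12r\,\omega$. No other piece depends on $v$.

The sum $S$ of these sensitivities therefore obeys the bounds in the statement. In particular, $S\le Ch^4/\sqrt d\le\eta/4$.

**The soft maximum.** Let $\pi_p(x)$ be the relative weight of piece $p$ at $v$. Let $z_p(x,v')$ be its change, taken to be zero where the piece is omitted. The change in $F_J$ is

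$$\eta\log\Big(1+\sum_p\pi_p\,(e^{z_p/\eta}-1)\Big).$$

Expanding both power series bounds its $\gamma_2$ norm by $-\eta\log(2-e^{S/\eta})\le2S$. ∎

### 4.4 Proof of the lower bound

*Proof of Proposition 4.1.* Split the dynamics into $k$ epochs of action $A_0=c_0d/(Lh)$ each, subdividing factors if necessary. The *ideal run* uses $F_J$ in epoch $J$. We claim that, at any moment of epoch $J$, measuring the position in this run gives a $J$-typical point except with probability $e^{-cL^2}$.

Fix a block $B\subseteq(J,k]$. Apply Lemma 4.2 with $v=Vw_B$ and $u(x)=P_Ex/\rho_J(x)$, where $0/0=0$. By Lemma 4.5, level $\ell$ contributes to the sensitivity in at most $m_\ell-1$ of the epochs so far. Since

$$\sum_\ell\ell(m_\ell-1)\le\sum_\ell h^4/\ell\le2h,$$

we get $\Sigma\le CLh^5\omega A_0=Cc_0\,\omega dh^4$.

For $w=e_J$, the earlier epochs contribute at most the same amount, and epoch $J$ adds $Cc_0\,\omega dh^3$.

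Take $t=h^4/200$ in the first case and $t=h^3/200$ in the second. For small $c_0$ we have $2\Sigma\le\omega dt/32$. Since $\omega dh^4\ge L^3/9$, a union bound over at most $2k$ blocks proves the claim.

Let $\psi_j$ be the ideal state before factor $j$, and let $J(j)$ be its epoch. By telescoping and Lemma 4.4, the expected distance between the true and ideal final states is at most

$$\sum_jb_j\,\mathbb E_V\big\|(F-F_{J(j)})\psi_j\big\|\le kA_0\,e^{-cL^2}=o(1).$$

The ideal output is $k$-typical with probability $1-o(1)$. By (2), a $k$-typical point is not $(r/2)$-optimal. ∎

*Proof of Theorem 2.1.* Let $h$ be the smallest power of two with $h^3\ge12\epsilon$ and $h\ge Ld^{-1/8}$. Then $f(x)=(2\epsilon/r)F(2x)$ is an instance of Problem 1, and $k\le\epsilon^{-4/3}$.

An $\epsilon$-optimal point of $f$ gives an $(r/2)$-optimal point of $F$. Action $A$ for $f$ is action $2\epsilon A/r$ for $F$. Proposition 4.1 therefore gives

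$$A\ge\frac{c_0d}{2\epsilon Lh^2},$$

which is the stated bound. The query bound follows from Lemma 3.1. ∎

## 5 Stochastic Optimization via Kicked QHD

*Proof of Theorem 2.2.* Let $\Pi$ be the projection onto the ball of radius $2$, and put

$$U(x)=f(\Pi x)-f(x_\star)+4(|x|-2)_+.$$

This function is nonnegative and $5$-Lipschitz. The unknown constant $f(x_\star)$ affects only a global phase. Almost everywhere,

$$U(x)\le\langle\nabla U(x),x-x_\star\rangle.\tag{6}$$

Inside the ball this is convexity. Outside it, $\nabla(f\circ\Pi)$ is orthogonal to $x$ and has norm at most one. The right side is then at least $4|x|-5$, and the left side is at most $4|x|-5$.

**The algorithm.** Let $T=210/\epsilon$ and $p=-i\nabla$. At time $t=1$, prepare the real Gaussian wavefunction with position distribution $N(0,I/d)$. Evolve under $p^2/(2t^2d)$ until time $T$. At the times $t$ of a Poisson process of rate $T$, apply the kick $e^{-i(td/T)U}$. Finally, measure $x$ and return $\Pi x$.

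**Convergence.** Both operations preserve the space of states with $\nabla\psi,\,x\psi\in L^2$. Put $Z_t=x+p/(td)$ and

$$\mathcal E_t=t\langle U\rangle+\tfrac12\|(Z_t-x_\star)\psi\|^2.$$

Between kicks the second term is constant. By the continuity equation, the first has derivative

$$\langle U\rangle+\operatorname{Re}\langle\nabla U\psi,(Z_t-x)\psi\rangle.$$

A kick preserves the first term and replaces $Z_t$ by $Z_t-\nabla U/T$. Averaging over the Poisson process and using (6),

$$\frac d{dt}\mathbb E\mathcal E_t=\mathbb E\Big\langle U-\nabla U\cdot(x-x_\star)+\frac{|\nabla U|^2}{2T}\Big\rangle\le\frac{25}{2T}.$$

Initially $\mathcal E_1\le5\sqrt2+9/8$, so $\mathbb E\langle U\rangle\le21/T$ at the end. By Markov's inequality, the output is $\epsilon$-optimal with probability at least $0.9$.

**Cost.** Abort if there are more than $10T^2$ kicks, which happens with probability at most $0.1$. Each kick is a known phase times $e^{-it'f(\Pi x)}$ with $t'\le d$. Lemma 3.2 gives $\widetilde O(dT^2)$ queries. ∎

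## 6 Attaining the Speed Limit

We now prove Theorem 2.3. Notation is local to this section. Let $S$ be the unknown subspace and $P$ the projection onto it, and write $x^\perp=x-Px$.

Gradient measurements add large errors, almost entirely in $S^\perp$. The algorithm keeps this transverse error small and tracks its norm. It then adjusts the smoothing radius so that the error has no effect on the motion within $S$.

Fix a small constant $\theta$. Outside query counts, the constants in $O(\cdot)$ do not depend on $\theta$. We may assume that $\epsilon$ is small. Put $\delta=\epsilon^{C_1}$ and assume $d\ge(k/\delta)^{C_2}$, for large constants $C_1,C_2$. A quantity is *negligible* if it is at most $\epsilon^{-C}\delta^c$, with $C,c>0$ independent of $C_1$.

### 6.1 A central path

Let $R=\theta^2$, and replace $f$ by $\frac{\theta R}2f(x/R)+(|x|-R)_+$. This changes the target accuracy by a constant factor. For the analysis, normalize $\min f=0$.

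Now $f(x)=\phi(Px,|x^\perp|)\ge|x|-R$. The function $\phi$ is convex, $2$-Lipschitz and nondecreasing in its second argument. For a level $\ell\le1$, define the convex functions

$$\Theta_\ell(a,\rho)=\phi(a,\rho)/\ell-\log\rho,\qquad\Gamma_\ell(a)=\min_{\rho>0}\Theta_\ell(a,\rho).$$

Let $(u_\ell,r_\ell)$ minimize $\Theta_\ell$. Optimality means that

$$\phi(a,\rho)\ge\phi(u_\ell,r_\ell)+\ell(\rho/r_\ell-1)\quad\text{for all }a,\rho.\tag{7}$$

Testing (7) at $(Px_\star,0)$ gives $\phi(u_\ell,r_\ell)\le\ell$. Together with the Lipschitz bound and monotonicity of subgradients, this yields

$$|u_\ell|\le R+\ell,\qquad\ell/2\le r_\ell\le R+\ell,\qquad r_\ell\le r_h\le(h/\ell)\,r_\ell\quad\text{for }h\ge\ell.\tag{8}$$

Call $a\in S$ **$\vartheta$-central** if $\Gamma_\ell(a)\le\min\Gamma_\ell+\vartheta$. By (7),

$$\Theta_\ell(a,\rho)-\min\Theta_\ell\ge\rho/r_\ell-1-\log(\rho/r_\ell).$$

So for $\vartheta\le0.01$, the optimal radius at a $\vartheta$-central point is $\rho=(1+O(\sqrt\vartheta))r_\ell$, and $\phi(a,\rho)\le2\ell$.

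A **center** at level $\ell$ is a vector $X_\ell$ such that $PX_\ell$ is $\theta$-central and $|X_\ell^\perp|\le\theta r_\ell$. It satisfies $f(X_\ell)\le2\ell$. It therefore suffices to find centers at the levels $(1-\theta)^j$, down to $\ell=c\epsilon$.

For $\ell\ge R$ the origin is a center, because $\phi(0,r_\ell)\le\phi(u_\ell,r_\ell)+\theta|u_\ell|/2$. Also, a point that is $\theta$-central at one level is $4\theta$-central at the next. Indeed, $\Theta$ does not decrease anywhere, and at that point it increases by at most $3\theta$.

### 6.2 Evaluating the barrier

**Lemma 6.1.** Let $X=a+n$, where $a\in S$ is $0.01$-central at level $\ell$, $n\perp S$ and $|n|\le r_\ell/10$. Suppose $|n|$ is known up to negligible error. With $\widetilde O(\sqrt d)\operatorname{poly}(1/\delta)$ queries we can find $s\ge r_\ell/2$ with the following properties.

Put $\rho=\sqrt{|n|^2+s^2}$ and $g=\nabla f_s(X)/\ell$. Up to negligible errors:

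- $\Theta_\ell(a,\rho)=\Gamma_\ell(a)$;
- $\Gamma_\ell(a')\ge\Gamma_\ell(a)+\langle g,a'-a\rangle$ for all $a'\in S$ with $|a'|\le5$;
- $g^\perp=n/\rho^2$.

We also obtain direct estimates of $f_s(X)$ and of the scalar multiplying $n$ in $g^\perp$.

*Proof.* Gaussian concentration gives $f_s(X)=\phi(a,\rho)+O(s\sqrt{k/d})$.

By symmetry, $(\nabla f_s(X))^\perp=\lambda n$, where $\lambda$ is the eigenvalue of $\nabla^2f_s(X)$ on $(S+\mathbb Rn)^\perp$. We have $\partial_sf_s=(s/d)\Delta f_s$ and $\|\nabla^2f_s\|\le2\sqrt d/s$. Hence $\lambda=\partial_sf_s/s+O(k/(s\sqrt d))$.

Put $\Lambda(s)=\rho^2\,\partial_sf_s(X)/s$. The map $(X,s)\mapsto f_s(X)$ is jointly convex. Test its gradient inequality at $(a'+\frac{\rho'}\rho n,\ \frac{\rho'}\rho s)$. For $\rho'=O(1)$ and $s\in[\ell/4,4]$, this gives, up to negligible error,

$$\phi(a',\rho')\ge\phi(a,\rho)+\langle\nabla f_s(X),a'-a\rangle+\Lambda(s)(\rho'/\rho-1).\tag{9}$$

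At the optimal radius $\rho_a$ for $a$, the function $\phi(a,\cdot)$ has subgradient $\ell/\rho_a$. Comparing with (9) gives $\Lambda(\ell/4)<0.7\ell$ and $\Lambda(4)>2\ell$.

The identity $\partial_sf_s(X)=\frac ds\,\mathbb E[(|\xi|^2-1)f(X+s\xi)]$ expresses the derivative as $O(\sqrt d/s)$ times a signed average, up to an exponentially small tail. Phase estimation evaluates it, and $f_s(X)$, within the stated cost. Since $\Lambda$ is $\operatorname{poly}(d)$-Lipschitz, bisection finds $s$ with $\Lambda(s)-\ell$ negligible.

The first two claims now follow from (9) and $t-1\ge\log t$, since the optimal radius is $O(1)$ whenever $|a'|\le5$. The third follows from the formula for $\lambda$. Finally, the first claim puts $\rho$ close to $r_\ell$, so $s\ge r_\ell/2$. ∎

### 6.3 The two-level dynamics

Let $\ell<R$, and suppose we have centers at all higher levels. Lemma 6.1 provides estimates $\hat r$ of the radii $r$, within a factor $1+O(\sqrt\theta)$. Set

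$$N=\hat r_\ell^{-2/3},\qquad h=\text{the level closest to }\theta N\ell,\qquad\sigma=\hat r_h\sqrt N.$$

By (8), $\theta^{-4/3}/3\le N=O(\ell^{-2/3})$, $\ell<h=O(\theta)$ and $\sigma=O(\theta)$. With $a_h=PX_h$, define on $S$

$$G(y)=\Gamma_h\big((1-\sigma)a_h+\sigma y\big)-\Gamma_h(a_h),\qquad\Psi=e^G.$$

Then $G\ge-\theta$. Also $G(u_\ell)=O(\theta)$. To see this, evaluate $\Theta_h$ at $(1-\sigma)(a_h,\rho)+\sigma(u_\ell,0)$, where $\rho$ is optimal for $a_h$, and use convexity of $\phi$.

Let $g_0$ be the vector $g$ of Lemma 6.1 at level $\ell$ and point $x$. Let $g_1$ be the vector $g$ at level $h$ and point $(1-\sigma)X_h+\sigma y$, multiplied by the estimated value of $\sigma\Psi(Py)$. Thus $Pg_0$ and $Pg_1$ are subgradients of $\Gamma_\ell$ and $\Psi$, up to negligible errors. The dynamics is

$$\dot q=-g_0/N,\qquad\dot y=q-g_1-y,\qquad\dot x=(\dot y+y-x)/N.\tag{10}$$

**Algorithm (one level).**

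1. Start with $q=0$, $y=X_h$, and $x$ equal to the previous center.
2. Run only the equation for $y$, for time $\log(1/\delta)$.
3. Run all of (10) for time $T=N/\theta$.
4. Return the time average of $x$ over step 3 as $X_\ell$.

We use Euler steps of length $\delta$. The forces enter only through their running integrals, which we measure by dyadic aggregation [22]. Whenever a dyadic interval of steps ends, apply Lemma 3.3 to its weighted sum. Each prefix is a sum of logarithmically many such measurements. Choose their noise so that the errors $e_0,e_1$ in $\int g_0,\int g_1$ always satisfy

$$|e_0|\le\theta^2N^{3/2},\qquad|e_1|\le\theta^2N^{-1/2}.$$

There are $\operatorname{poly}(1/\delta)$ Gaussian noise vectors in total. With probability $1-o(1)$, they are orthonormal up to negligible error in operator norm, and their projections onto $S$ are negligible. We work on this event.

### 6.4 Analysis

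We argue by induction over Euler steps. The estimates below hold as long as Lemma 6.1 has been applicable, and they imply its hypotheses at the next step.

**Motion within $S$.** In this part all vectors are projected onto $S$, and $u=u_\ell$.

Mollify $G$ at scale $\delta$. This changes $\Psi$ negligibly wherever $\Psi=O(1)$. Let $\bar y$ follow the exact flow

$$\dot{\bar y}=q-\nabla\Psi(\bar y)-\bar y,$$

where the negligible measurement error is removed from $q$. By monotonicity, $\frac d{dt}|y-\bar y|^2\le-2|y-\bar y|^2$ up to negligible error.

In step 2, start this flow at $a_h$. It decreases $\Psi+\frac12|\cdot|^2$, so $G=O(\theta)$ throughout. It converges exponentially to the minimizer $y_0$ of that function.

For step 3, restart $\bar y$ at $y_0$, and define $\bar x$ from $\bar y$ by the last equation of (10). Then $y-\bar y$ and $x-\bar x$ are negligible. Put

$$v=\dot{\bar y},\qquad z=\bar y+v=q-\nabla\Psi(\bar y),\qquad D=\Psi(u)-\Psi(\bar y)-\langle\nabla\Psi(\bar y),u-\bar y\rangle.$$

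Differentiation gives

$$\frac d{dt}\Big(\tfrac12|z-u|^2+D\Big)=\langle\dot q,z-u\rangle-\langle v,\nabla^2\Psi\,v\rangle\le-\langle g_0,\dot{\bar x}\rangle-\frac1N\langle g_0,\bar x-u\rangle.\tag{11}$$

To integrate the term $\langle g_0,\dot{\bar x}\rangle$ with approximate subgradients, we need some time regularity of $v$. Both $|\dot q|$ and $|v|$ are at most $M=\operatorname{poly}(1/\epsilon)$, since $v(0)=0$ and $\frac d{dt}|v|\le|\dot q|-|v|$. Convexity of $\Psi+\frac12|\cdot|^2-\langle q_t,\cdot\rangle$ gives

$$\int_t^{t+\tau}|v_s|^2\,ds\le\int_t^{t+\tau}\langle v_t,v_s\rangle\,ds+O(M^2\tau^2).$$

Hence

$$\int_t^{t+\tau}|v_s-v_t|^2\,ds\le\int_t^{t+\tau}\big(|v_t|^2-|v_s|^2\big)\,ds+O(M^2\tau^2).$$

Integrated over $t$, the right side telescopes to $O(M^2T\tau^2)$.

In $\int\langle g_0,\dot{\bar x}\rangle$ we may therefore replace $\dot{\bar x}_t$ by $(\bar x_t-\bar x_{t-\tau})/\tau$, at a cost of $\operatorname{poly}(1/\epsilon)\sqrt\tau$. Now apply the subgradient inequality, taking $\tau$ to be the square root of its error. Up to negligible error, this gives

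$$\int_0^t\langle g_0,\dot{\bar x}\rangle\ge\Gamma_\ell(\bar x_t)-\Gamma_\ell(\bar x_0).$$

Define $\mathcal E=\Gamma_\ell(\bar x)-\Gamma_\ell(u)+\frac12|z-u|^2+D$. Since $\nabla\Psi(y_0)=-y_0$,

$$\mathcal E(0)\le4\theta+\tfrac12|u|^2+\Psi(u)-\Psi(y_0)=O(\theta).$$

Integrating (11) now yields

$$\mathcal E(t)+\frac1N\int_0^t\big(\Gamma_\ell(\bar x)-\Gamma_\ell(u)\big)=O(\theta).\tag{12}$$

So $x$ stays $O(\theta)$-central. By convexity, its time average is $O(\theta^2)$-central, hence $\theta$-central.

For the upper level, put $\gamma=G(\bar y)-G(u)$. Convexity of $G$ gives $D\ge\Psi(u)(1-e^\gamma+\gamma e^\gamma)$, which is at least $\Psi(u)\gamma^2/2$ when $\gamma\ge0$. By (12), $G(\bar y)=O(\sqrt\theta)$. The upper query point therefore stays $O(\sqrt\theta)$-central.

**Motion in $S^\perp$.** By Lemma 6.1 and the centrality just proved,

$$g_0^\perp=\alpha_0N^3x^\perp,\qquad g_1^\perp=\alpha_1N\Big(y^\perp+\frac{1-\sigma}\sigma X_h^\perp\Big),$$

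with time-dependent scalars $\alpha_i=1+O(\theta^{1/4})$. Rescale by

$$\hat x=N^{3/2}x^\perp,\qquad\hat y=N^{1/2}y^\perp,\qquad\hat q=N^{-1/2}q^\perp,\qquad\hat b=\hat x-\hat y.$$

In these units the measurement errors are at most $\theta^2$. Subtract them from $\hat q$ and $\hat y$. Then (10) becomes

$$\dot{\hat q}=-\hat b-\hat y+w_1,\qquad\dot{\hat y}=N(\hat q-\hat y+w_2),\qquad\dot{\hat b}=\hat y+w_3,$$

where $|w|\le O(\theta^{1/4})(|\hat q|+|\hat y|+|\hat b|)+O(\theta)$.

In step 2, the middle equation with $\hat q=0$ keeps $\hat y=O(\theta)$. For step 3, let $\mathcal V=|\hat q|^2+\langle\hat q,\hat b\rangle+|\hat b|^2$. Direct calculation gives

$$\frac d{dt}\sqrt{\mathcal V}\le-\tfrac12\sqrt{\mathcal V}+O(|\hat y-\hat q|+|w|),\qquad\frac d{dt}|\hat y-\hat q|\le-(N-1)|\hat y-\hat q|+O(N|w|+\sqrt{\mathcal V}).$$

Choose a large constant $K$, and then take $\theta$ small. The quantity $\max\{\sqrt{\mathcal V},K|\hat y-\hat q|\}$ decreases whenever it exceeds $C\theta$. All rescaled variables therefore stay $O(\theta)$. The two query points have transverse parts $O(\theta)r_\ell$ and $O(\theta)r_h$, as Lemma 6.1 requires.

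Since $\dot{\hat q}=-\alpha_0\hat x$, the time average of $\hat x$ is $O(\theta/T+\theta^{5/4})\le\theta/2$. Thus $X_\ell$ is a center.

Lemma 6.1 also needs the transverse norms. Every transverse vector is a linear combination of the projected measurement noises, with coefficients determined by the $\alpha_i$. The algorithm computes these coefficients from its estimates of the $\alpha_i$. The same stability bound shows that the resulting error is negligible, and that an inherited error grows by a factor $O(1)$ per level. Over $O(\theta^{-1}\log(1/\epsilon))$ levels it remains negligible. Near-orthonormality of the noise vectors then determines the norms.

**Cost.** Apply Lemma 3.3 at each dyadic scale.

- For $g_0$, the total weight is $T/\ell$, the radius is $\Omega(N^{-3/2})$, and the noise is $\widetilde\Omega(N^{3/2})$. The cost is $\widetilde O(dN/\ell)$.
- For $g_1$, the total weight is $\widetilde O(T\sigma/h)$, the radius is $\Omega(r_h)$, and the noise is $\widetilde\Omega(N^{-1/2})$. The cost is $\widetilde O(dN^2/h)=\widetilde O(dN/\ell)$.

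All other costs total $\widetilde O(\sqrt d)\operatorname{poly}(1/\delta)=\widetilde O(d)$. Since $N=O(\ell^{-2/3})$, summing over levels and applying Lemma 3.2 gives $\widetilde O(d/\epsilon^{5/3})$ queries. Theorem 2.1 supplies the matching lower bound. This proves Theorem 2.3. ∎

## Appendix A: Oracle Conversions

*Proof of Lemma 3.1.* Let $\varphi(y)\propto(\sin y/y)^2$ be normalized in $L^2(\mathbb R)$. The density $\varphi^2$ has mean zero and variance $3/4$. The Fourier transform of $\varphi$ is supported in $[-2,2]$.

Let $\kappa$ be half the momentum of the value register, clipped to $[-1,1]$. Define $O_f$ to prepare $\varphi$ and then apply $e^{-2i\kappa f(x)}$. It produces $\varphi(y-f(x))$, as required. Inverse and controlled calls only change the sign of $\kappa$ or set it to zero. ∎

*Proof of Lemma 3.2.* Subtract from $Y$ one sample taken at the origin. With probability at least $0.99$, we then have $|f|\le C$ on the relevant ball.

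Suppose first that we can apply the phase

$$\zeta(x)=\frac{f(x)+i}{f(x)-i}=-e^{-2i\arctan f(x)}.$$

Then $f$ is an analytic function of $\zeta$ on a closed arc. Extend it to a Gevrey function on the circle. Its Fourier coefficients are absolutely summable, and polylogarithmically many terms give inverse polynomial accuracy. A linear combination of unitaries therefore block-encodes $f/C$, and hence $\bar f/C$.

Hamiltonian simulation for time $t$ and error $\delta$ uses $O(t+\log(1/\delta))$ calls to a block encoding [19]. So the circuit needs $m=\widetilde O(n+\sum_j|t_j|)$ applications of $\zeta^{\pm1}$.

To supply these, we use the phase rotation of [17] as a transducer in the sense of [18]. Adjoin a state $\bot$ to the oracle register. With two queries, swap $\bot$ with $\phi_x$ and fix their orthogonal complement. Then apply $(Y+i)/(Y-i)$ on the complement of $\bot$.

Since $(Y-f(x))\phi_x$ is orthogonal to $\phi_x$, the combined unitary maps

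$$\bot+v_x\ \longmapsto\ \zeta(x)\bot+v_x,\qquad v_x=\frac{Y+i}{f(x)-i}\,\phi_x,\qquad\|v_x\|^2\le2.$$

Replacing $i$ by $-i$ gives the inverse phase.

Now add a clock with one position for each of the $m$ applications. Controlled on the clock, apply this unitary. On the $\bot$ component, also apply the next circuit gate and advance the clock cyclically. This operation uses two queries and maps

$$\psi_{\rm in}\oplus\mathbf v\ \longmapsto\ \psi_{\rm out}\oplus\mathbf v.$$

Here $\mathbf v$ consists of the intermediate states and their vectors $v_x$, so $\|\mathbf v\|^2\le3m$.

Split the input into $M$ orthogonal copies of $\psi_{\rm in}/\sqrt M$, and process them one after another with the shared component $\mathbf v/\sqrt M$. The result is exact. Starting without this component changes the result by at most $2\sqrt{3m/M}$, so $M=O(m)$ suffices. ∎

*Proof of Lemma 3.3.* This is a Gaussian version of gradient estimation [15, 16]. For independent standard Gaussians $g,g'$, the Hermite expansion gives

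$$\mathbb E_{g'}f\Big(x_i+\tfrac{s_i}{\sqrt d}\big(\varrho g+\sqrt{1-\varrho^2}\,g'\big)\Big)=\sum_{j\ge0}\varrho^jH_j(g),\qquad H_1(g)=\tfrac{s_i}{\sqrt d}\langle g,\nabla f_{s_i}(x_i)\rangle.$$

The $H_j$ are orthogonal, and $\sum_{j\ge1}\|H_j\|_2^2=O(1)$.

By Bernstein's inequality, there is a signed measure on $[-\frac12,\frac12]$, of total variation at most $2m$, that extracts the linear coefficient of every polynomial of degree at most $m$. Integrating over $\varrho$ against this measure gives $H_1$ with $L^2$ error $O(m2^{-m})$. Take $m=O(\log d)$, and discard the exponentially small Gaussian tails outside a ball of radius $O(1)$.

Let $D=\sum_iw_i\nabla f_{s_i}(x_i)$. Prepare the real wavefunction whose squared modulus is the standard Gaussian density. By the expansion above, one gate of the stated strength applies the phase $e^{i\sqrt d\langle g,D\rangle/(2\nu)}$ to it, with inverse polynomial error.

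Measuring momentum gives $\sqrt d\,D/(2\nu)+N(0,I/4)$. Multiply the outcome by $2\nu/\sqrt d$. ∎
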